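# An exponential gap in the Morse relations for cardinality-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few local minimizers a nondegenerate objective function can have on a given compact cardinality-constrained feasible set satisfying CC-LICQ. Each feasible support of maximal size $s$ carries at least one, and one suffices for an ellipsoidal constraint. For $n=12t$ and $s=10t$ we construct a feasible set, defined by one polynomial inequality, whose nonempty coordinate sections are all diffeomorphic to balls. It has the same feasible supports and the same homotopy type as an ellipsoidal feasible set. Nevertheless, for large $t$, every nondegenerate objective function has on average at least $1.0005^s$ local minimizers per feasible support of size $s$. It also has saddle points of every quadratic index up to $s/10$. The example persists under small perturbations of the constraint. Conversely, if all nonempty sections are connected, some nondegenerate objective function has at most $2^s$ local minimizers per support. Exponential growth is therefore the correct order of the gap. The lower bound combines a set system of Hall with Morse relations that take the signs of the Lagrange multipliers into account.

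**Keywords:** cardinality constraint, nondegenerate M-stationarity, Morse relations, number of local minimizers, ample sets

**MSC-classification:** 90C26, 58E05, 57R70

## 1 Introduction

This paper deals with the cardinality-constrained optimization problem
$$
\text{CCOP}:\quad \min_x\ f(x)\quad\text{s.t.}\quad x\in M,
$$
where
$$
M=\{x\in\mathbb R^n \mid h(x)=0,\ g(x)\ge 0,\ \|x\|_0\le s\}.
$$
The functions $f$, $h=(h_p)_{p\in P}$ and $g=(g_q)_{q\in Q}$ are of class $C^2$, the number of nonzero entries of $x$ is denoted by $\|x\|_0$, and $0\le s<n$. For an index set $S$, let $\mathbb R^S$ be the subspace of vectors vanishing outside $S$. If $|S|\le s$, we call $M_S=M\cap\mathbb R^S$ a *section*, and we call $S$ a *feasible support* if $M_S\neq\emptyset$. The number of feasible supports with exactly $s$ elements is denoted by $N$.

Lämmel and Shikhman (2021) showed that, generically, the constraint qualification CC-LICQ holds on $M$ and all M-stationary points are nondegenerate. For compact $M$ they determined the cells which such a point attaches to the lower level sets. This yields Morse relations. For connected $M$, one of them is their mountain pass inequality
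$$
r_1+(n-s)\,r_2\ge r-1. \tag{1}
$$
Here $r$ counts the local minimizers, while $r_1$ and $r_2$ count the M-stationary points of M-index one with $s$ and $s-1$ nonzero entries, respectively. Further relations follow if Morse theory is applied to each section separately. In particular, $r\ge N$.

We ask whether such bounds can be improved until they give the true number of minimizers that a feasible set forces. For simply connected closed manifolds of dimension at least six, the homological bounds are attained (Smale, 1962). One might expect the same for CCOP, at least if all nonempty sections are balls. Each of them then admits an objective function with a single Karush-Kuhn-Tucker (KKT) point.

For compact feasible sets satisfying CC-LICQ, we obtain the following results.

1. For $n=12t$ and $s=10t$ there is a feasible set $M$, given by one polynomial inequality, whose nonempty sections are diffeomorphic to balls. For large $t$, **every** nondegenerate objective function on $M$ satisfies
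$$
r\ge 1.0005^s\,N .
$$
For all $t$, saddle points of each quadratic index up to $t$ are unavoidable as well. The same holds for all constraint functions in a neighborhood of the polynomial, see Theorem 3.

2. There is an ellipsoidal feasible set with the same feasible supports, diffeomorphic sections and the same homotopy type, on which $r=N$ is attained, see Example 1. Hence, any lower bound for $r$ that depends only on these data misses the true value on $M$ by an exponential factor. The relations of Theorem 1, which couple different supports, do capture exponential growth.

3. If all nonempty sections are connected, there is a nondegenerate objective function with $r\le 2^sN$, see Theorem 4. Thus the gap in the first item cannot grow faster than exponentially in $s$. We do not determine the best base.

We now place these results in the literature. Morse theory for a sparsity constraint alone is due to Lämmel and Shikhman (2019, 2020). Lämmel and Shikhman (2022) showed that a regularized continuous reformulation has exponentially more saddle points than the CCOP itself. In the present paper the problem is not reformulated, and the additional points include minimizers.

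Our combinatorial input is a set of 299 sign vectors found by Hall (2004). Chalopin et al. (2022) recognized it as a maximum class without corners and used it to refute a conjecture in learning theory. It is an ample, or lopsided, set in the sense of Lawrence (1983). The associated cube complexes are studied by Bandelt et al. (2026).

For $t=1$, the absence of corners translates into one additional minimizer. Among the sections of dimension nine, take one with the largest optimal value. It cuts some section of dimension ten into two halves, each containing another section of dimension nine. Both halves then contain a local minimizer. The difficulty is to show that this excess multiplies over $t$ blocks, although the objective function need not be separable. We do so by expressing the excess as the homology of a chain complex and taking tensor powers. Theorem 1, which makes this possible, is an elementary instance of the Morse inequalities for sheaves (Kashiwara and Schapira, 1990, Section 5.4). Controlling a cyclic obstruction in product spaces by linear algebra is familiar from the Sperner capacity (Calderbank et al., 1993).

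Section 2 collects facts on nondegenerate objective functions, and Section 3 derives the Morse relations. The feasible set is constructed in Section 4. Sections 5 and 6 contain the lower and the upper bound.

As for notation, $e_i$ are the coordinate vectors, and we put
$$
I_0(x)=\{i\mid x_i=0\},\qquad Q_0(x)=\{q\mid g_q(x)=0\}.
$$
The support and the sign vector of $x$ are written $\operatorname{supp}x$ and $\operatorname{sign}x$. For a set $Y$ we write $Y^a=\{x\in Y\mid f(x)\le a\}$. The strong Whitney topology is denoted by $C^2_s$.

Homology has real coefficients, and $\mathcal P(E)=\sum_m \dim H_m(E)\,y^m$ is the Poincaré polynomial of a chain complex $E$. For polynomials we write $A\succeq B$ if $A-B=(1+y)R$, where $R$ has nonnegative coefficients. This implies $A\ge B$ coefficientwise. The relation is transitive, and it is compatible with sums and products of polynomials with nonnegative coefficients.

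## 2 Nondegenerate objective functions

The following assumption is in force in Sections 2, 3 and 6, and we shall verify it for our examples.

**Assumption 1.** The set $M$ is compact, and every $x\in M$ satisfies CC-LICQ (Červinka et al., 2016). That is, the vectors
$$
\nabla h_p(x),\ p\in P,\qquad \nabla g_q(x),\ q\in Q_0(x),\qquad e_i,\ i\in I_0(x)
$$
are linearly independent.

**Definition 1 (M-stationarity, Burdakov et al., 2016).** A point $\bar x\in M$ is *M-stationary* if
$$
\nabla f(\bar x)=\sum_{p\in P}\bar\lambda_p\nabla h_p(\bar x)+\sum_{q\in Q_0(\bar x)}\bar\mu_q\nabla g_q(\bar x)+\bar\gamma
$$
for multipliers satisfying $\bar\mu\ge0$ and $\bar\gamma_i\bar x_i=0$, $i=1,\dots,n$.

By CC-LICQ the multipliers are unique. We put $L=f-\sum\bar\lambda_ph_p-\sum\bar\mu_qg_q-\bar\gamma^Tx$.

**Definition 2 (Nondegeneracy, Lämmel and Shikhman, 2021).** An M-stationary point $\bar x$ is *nondegenerate* if it satisfies:

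- ND1: CC-LICQ;
- ND2: $\bar\mu_q>0$ for $q\in Q_0(\bar x)$;
- ND3: if $\|\bar x\|_0<s$, then $\bar\gamma_i\ne0$ for $i\in I_0(\bar x)$;
- ND4: the restriction of $D^2L(\bar x)$ to the orthogonal complement of the vectors in Assumption 1 is nonsingular.

The number of negative eigenvalues in ND4 is the *quadratic index* $QI(\bar x)$, and $s-\|\bar x\|_0+QI(\bar x)$ is the *M-index*. We call $f$ nondegenerate if all its M-stationary points are.

**Lemma 1 (Perturbations).**

(a) Let $\nabla f_\nu\to\nabla f$ uniformly on $M$, let $x_\nu$ be M-stationary for $f_\nu$, and let $x_\nu\to\bar x$. Then $\bar x$ is M-stationary for $f$, and the multipliers converge.

(b) For every $f$, the function $f(x)+c^Tx$ is nondegenerate for almost all $c\in\mathbb R^n$.

(c) A nondegenerate $f$ has finitely many M-stationary points. Its local minimizers are exactly those with $\|\bar x\|_0=s$ and $QI(\bar x)=0$.

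**Proof.** (a) For large $\nu$ we have $Q_0(x_\nu)\subset Q_0(\bar x)$ and $I_0(x_\nu)\subset I_0(\bar x)$. The multipliers, extended by zeros, therefore solve linear systems whose matrices converge to one with independent columns. So they converge, and the conditions of Definition 1 pass to the limit.

(b) Fix the index sets $Q_0$ and $I_0$. The feasible points with these index sets, together with arbitrary multipliers indexed by $P$, $Q_0$ and $I_0$, form an $n$-dimensional manifold. On it, consider the $C^1$-map $-\nabla_xL$ into $\mathbb R^n$. Its derivative is nonsingular exactly where ND4 holds. By Sard's theorem, almost every $c$ is a regular value and lies outside the images of the hypersurfaces $\mu_q=0$ and $\gamma_i=0$. There are finitely many choices of $Q_0$ and $I_0$.

(c) The M-stationary points form a compact set by (a). They are isolated by Corollary 3 of Lämmel and Shikhman (2021). The description of the minimizers is given by Lemmas 2 and 3 of that paper. $\square$

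## 3 Morse relations for cone complexes

A *coordinate cone* is a product $O=O_1\times\dots\times O_n$ in which each factor is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$. For a sign vector $\sigma$, let $O(\sigma)$ be the smallest coordinate cone containing $\sigma$. If $\dim O\le s$, the cardinality constraint is redundant on $O$. Then $M\cap O$ is the feasible set of an ordinary nonlinear program satisfying LICQ.

**Definition 3 (Detection).** A coordinate cone $O$ *detects* a pair $(x,\gamma)$ if $x\in O$ and $\gamma^T\xi\ge0$ for all $\xi\in O$. It detects an M-stationary point $\bar x$ if it detects $(\bar x,\bar\gamma)$.

**Lemma 2 (KKT points on cones).** Let $f$ be nondegenerate and $\dim O\le s$. The KKT points of $f$ on $M\cap O$ are the M-stationary points detected by $O$. They are nondegenerate KKT points with the same quadratic index. In particular, the KKT points on $M_S$ are the M-stationary points with support $S$.

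**Proof.** The first statement merely rewrites the KKT conditions. Let $O$ detect $\bar x$, and suppose that $\bar x_i=0$ and $O_i\neq\{0\}$. Then $\|\bar x\|_0<\dim O\le s$, so $\bar\gamma_i\ne0$ by ND3. Hence $O_i$ is a half-line, and the corresponding sign constraint is strictly complementary. Thus every $i\in I_0(\bar x)$ contributes an active constraint, and the relevant restricted Hessian is the one in ND4. For $O=\mathbb R^S$ there are no half-lines, which gives the last statement. $\square$

Minimizing $f$ over each nonempty section with $|S|=s$ now gives $r\ge N$. To compare different cones we use the standard Morse theory of nonlinear programming.

**Proposition 1 (Deformation and cell-attachment, Jongen et al., 2000, Chapter 3).** Let $Y$ be the feasible set of a nonlinear program satisfying LICQ, let $a<b$, and let $Y^b$ be compact.

(a) If no KKT point has its value in $[a,b]$, then $Y^a$ is a strong deformation retract of $Y^b$.

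(b) Suppose that $\bar x$ is the only such point, that $a<f(\bar x)<b$, and that $\bar x$ is nondegenerate with quadratic index $m$. Then $Y$ has local coordinates $(\zeta,\eta)$ at $\bar x$ in which the active inequalities read $\zeta_j\ge0$ and
$$
f=f(\bar x)+\sum_j\zeta_j-\sum_{i\le m}\eta_i^2+\sum_{i>m}\eta_i^2 .
$$
The space $H_*(Y^b,Y^a)$ is one-dimensional. For $a$ close to $f(\bar x)$, it is generated by the $m$-cell $\{\zeta=0,\ \eta_i=0\ (i>m),\ f\ge a\}$.

**Definition 4 (Cone complex).** A *cone complex* is a finite-dimensional chain complex $(E,\partial)$ in nonnegative degrees with a homogeneous basis. Each basis element $\alpha$ carries a coordinate cone $O_\alpha$, and $O_\alpha\subset O_\beta$ whenever $\beta$ occurs in $\partial\alpha$. The *local complex* $E(x,\gamma)$ is obtained by deleting all basis elements whose cones do not detect $(x,\gamma)$.

The local complex is again a chain complex. Indeed, the elements with $x\in O_\alpha$ span a subcomplex. Those among them which violate the condition on $\gamma$ span a smaller subcomplex, and $E(x,\gamma)$ is the quotient.

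**Theorem 1 (Morse relation).** Let Assumption 1 hold and let $f$ be nondegenerate. Let $E$ be a cone complex such that, for every $\alpha$, we have $\dim O_\alpha\le s$ and $M\cap O_\alpha$ is contractible. Then
$$
\sum_{\bar x\ \text{M-stationary}} y^{QI(\bar x)}\,\mathcal P\big(E(\bar x,\bar\gamma)\big)\ \succeq\ \mathcal P(E).
$$

**Proof.** We may assume that the M-stationary values are distinct. To arrange this, add a small function which is constant near each M-stationary point. Multipliers and indices do not change, and no new points arise by Lemma 1(a).

Let $C_*$ denote singular chains. For $a\in\mathbb R$ we define the double complex
$$
\mathcal E^a=\bigoplus_\alpha \alpha\otimes C_*(M^a\cap O_\alpha),\qquad
d(\alpha\otimes c)=\partial\alpha\otimes c+(-1)^{\deg\alpha}\alpha\otimes\partial c .
$$
The inclusions in Definition 4 make $d$ well defined. We compute homology by the spectral sequence which takes singular homology first.

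For sufficiently negative $a$ we have $\mathcal E^a=0$. For large $a$, all sets $M^a\cap O_\alpha$ are contractible. The first page then consists of a single row, which is $E$. Hence $H_*(\mathcal E^a)=H_*(E)$.

Next, let $\bar x$ be the only M-stationary point with value in $[a,b]$, where $a<f(\bar x)<b$. The first page for $\mathcal E^b/\mathcal E^a$ is
$$
\bigoplus_\alpha\alpha\otimes H_*(M^b\cap O_\alpha,\ M^a\cap O_\alpha). \tag{2}
$$
By Lemma 2 and Proposition 1, a summand vanishes unless $O_\alpha$ detects $\bar x$. In that case it is one-dimensional and lies in singular degree $QI(\bar x)$.

It remains to identify the maps between the summands. By Proposition 1(a) we may take $a$ close to $f(\bar x)$. The cone $\bar O=O(\operatorname{sign}\bar x)$ detects $\bar x$ and is contained in every detecting cone $O_\alpha$. In the coordinates of Proposition 1(b) for $M\cap O_\alpha$, the subset $M\cap\bar O$ is obtained by setting some of the $\zeta_j$ to zero. The same cell therefore generates the relative homology of both sets.

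Thus one generator for $\bar O$ provides generators of all nonzero summands, and inclusions map these generators to each other. So (2) is a single row isomorphic to $E(\bar x,\bar\gamma)$, and
$$
\mathcal P(\mathcal E^b/\mathcal E^a)=y^{QI(\bar x)}\,\mathcal P\big(E(\bar x,\bar\gamma)\big).
$$
The long exact sequence of the pair gives $\mathcal P(\mathcal E^a)+\mathcal P(\mathcal E^b/\mathcal E^a)\succeq\mathcal P(\mathcal E^b)$. Summing over the M-stationary values proves the theorem. $\square$

A single basis element of degree zero with cone $\mathbb R^S$ recovers the classical relation for a contractible section:
$$
\sum_{\operatorname{supp}\bar x=S}y^{QI(\bar x)}\succeq1. \tag{3}
$$

## 4 Feasible sets whose sections are balls

For $\sigma\in\{-1,0,1\}^{12}$, let $[\sigma]$ be the face of $[-1,1]^{12}$ with center $\sigma$. Given $C\subset\{-1,1\}^{12}$, let $\Sigma$ consist of those $\sigma$ for which all vertices of $[\sigma]$ belong to $C$. We put
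$$
K=\bigcup_{\sigma\in\Sigma}[\sigma],\qquad K_S=K\cap\mathbb R^S,\qquad \Sigma_k=\{\sigma\in\Sigma\mid\|\sigma\|_0=k\}.
$$

**Proposition 2 (A class without corners, Hall, 2004; Chalopin et al., 2022).** There exists $C\subset\{-1,1\}^{12}$ with the following properties:

- C1: on any four coordinates, some sign pattern is attained by no element of $C$;
- C2: $K_S\neq\emptyset$ whenever $|S|\ge9$;
- C3: every nonempty $K_S$ is contractible;
- C4: every element of $C$ lies in at least two maximal cubes of $K$.

In the terminology of Chalopin et al. (2022), $C$ is the maximum class of VC-dimension three without corners from their Theorem 4.5. This gives C1 and C4. Such a class is ample and shatters all triples, so their Theorem 3.1 gives C2. The set $K_S$ is the cube complex of a reduction of $C$. Reductions are ample, and cube complexes of ample classes are collapsible, by their Sections 3.1 and 4. This gives C3. We use nothing else about $C$.

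We record some consequences. By C1, $K_S$ is empty for $|S|\le8$. For $|S|=9$ it is finite and contractible, hence a single point. For $|S|=10$ it is therefore a tree with one edge in each of the ten directions. Its eleven vertices belong to $\Sigma_{10}$, and the midpoints of its edges belong to $\Sigma_9$. Thus
$$
|\Sigma_9|=\binom{12}{9}=220,\qquad |\Sigma_{10}|=11\binom{12}{10}=726. \tag{4}
$$
We write $v\sim w$ if $v\in\Sigma_9$ and $w=v\pm e_i$ for some $i\in I_0(v)$. An element $w\in\Sigma_{10}$ is called *inner* if it is not a leaf of its tree. Equivalently, $v\sim w$ holds for at least two $v$.

**Lemma 3 (Inner edges).** For every $v\in\Sigma_9$ there is an index $i(v)\in I_0(v)$ such that both $v+e_{i(v)}$ and $v-e_{i(v)}$ are inner.

**Proof.** Suppose not, and put $I=I_0(v)$. For each $i\in I$ choose a sign $c_i$ such that $v+c_ie_i$ is a leaf. Let $c=v+\sum_{i\in I}c_ie_i$, which belongs to $C$.

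Fix $j\notin I$, and let $z$ be a sign pattern on $I\cup\{j\}$ which $C$ does not attain. The vertices of $[v]$ attain all patterns with $j$-th entry $c_j$. Hence $z_j=-c_j$.

For $i\in I$, let $v'\in\Sigma_9$ have the zero set $(I\setminus\{i\})\cup\{j\}$. The same reasoning gives $z_i=-v'_i$. Both $v$ and $v'$ are midpoints of edges of the tree $K_S$ with $S=\operatorname{supp}v\cup\{i\}$. The edge of $v$ is the only one in direction $i$, and its end $v+c_ie_i$ is a leaf. All other edges therefore lie in the hyperplane $x_i=-c_i$. Hence $v'_i=-c_i$ and $z_i=c_i$.

So changing the $j$-th sign of $c$ produces the pattern $z$ and leads out of $C$. This holds for every $j\notin I$. Consequently, every cube of $K$ containing $c$ is a face of $[v]$, contrary to C4. $\square$

Now let $n=12t$ and $Z=K^t$. We split vectors and index sets into $t$ blocks of length twelve, writing $x=(x^1,\dots,x^t)$ and $S=(S_1,\dots,S_t)$. The set $Z\cap\mathbb R^S$ is contractible if all $|S_j|\ge9$, and it is empty otherwise. We replace $Z$ by a set in general position.

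**Lemma 4 (Thickening).** There is a $C^2_s$-open set $\mathcal G_t\subset C^2(\mathbb R^{n},\mathbb R)$, containing a polynomial, such that for every $g\in\mathcal G_t$ the set $F=\{g\ge0\}$ is compact and has these properties:

- F1: if $g(x)=0$, then $\nabla g(x)$ and $e_i$, $i\in I_0(x)$, are linearly independent;
- F2: $F\cap O$ is homotopy-equivalent to $Z\cap O$ for every coordinate cone $O$;
- F3: every nonempty $F_S=F\cap\mathbb R^S$ is diffeomorphic to a closed ball of dimension $|S|$.

**Proof.** Define
$$
u(x)=\sum_{j=1}^t\prod_{\sigma\in\Sigma}\Big(\sum_{i:\,\sigma_i\ne0}(x^j_i-\sigma_i)^2+\sum_{i:\,\sigma_i=0}\max\{(x_i^j)^2-1,0\}^3\Big).
$$
This function is nonnegative, coercive, semialgebraic and of class $C^2$, and its zero set is $Z$. Being semialgebraic, each restriction $u|_{\mathbb R^S}$ has finitely many critical values. For $S=\emptyset$ we count $u(0)$ as one. Choose $\varepsilon>0$ below all positive critical values. We first consider $g_0=\varepsilon-u$, which satisfies F1 by this choice.

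A KKT point $x$ of $u$ on a coordinate cone $O$ is critical for the restriction of $u$ to $\mathbb R^{\operatorname{supp}x}$. So no such point has its value in $(0,\varepsilon]$. Choose a regular neighborhood $U\subset F$ of the polyhedron $Z\cap O$ in $O$, and then $\delta\in(0,\varepsilon)$ such that
$$
Z\cap O\ \subset\ \{u\le\delta\}\cap O\ \subset\ U\ \subset\ F\cap O .
$$
The inclusion of the first set in the third is a homotopy equivalence. So is the inclusion of the second in the fourth, by Proposition 1(a). It follows that all these inclusions are homotopy equivalences. This proves F2, including the case of empty sets.

In particular, every nonempty $F_S$ is a compact contractible manifold with boundary, of dimension $|S|\ge9$. The polyhedron $Z\cap\mathbb R^S$ lies in its interior and has codimension $9t\ge3$. By general position, $F_S\setminus Z$ is connected and simply connected. The gradient flow of $u|_{\mathbb R^S}$ identifies this set with $\partial F_S\times(0,\varepsilon]$. Hence $\partial F_S$ is connected and simply connected as well.

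Next we perturb $g_0$. Let $B$ be a closed ball of radius $R$ about the origin which contains $\{g_0\ge0\}$ in its interior. Let $\mathcal G_t$ consist of the $C^2$-functions that are negative outside the interior of $B$ and have $C^1$-distance less than a sufficiently small constant from $g_0$ on $B$. This set is $C^2_s$-open.

For $g\in\mathcal G_t$ and $\tau\in[0,1]$, the function $g_\tau=g_0+\tau(g-g_0)$ satisfies F1. Near $\{g_0=0\}$ we can thus define the time-dependent vector field with components
$$
V_i=-(g-g_0)\,\frac{x_i^2\,\partial_ig_\tau}{\sum_k x_k^2(\partial_kg_\tau)^2},
$$
and we cut it off away from the zero sets of the $g_\tau$. Its flow preserves the signs of all coordinates and carries $\{g_0=0\}$ onto $\{g_\tau=0\}$. It therefore maps $\{g_0\ge0\}\cap O$ diffeomorphically onto $\{g\ge0\}\cap O$ for every $O$. So the properties shown above hold throughout $\mathcal G_t$.

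To find a polynomial in $\mathcal G_t$, approximate $g_0$ by a polynomial in the $C^1$-norm on the ball of radius $3R$. Then subtract $(\|x\|/2R)^{2m}$ with $m$ large.

Finally, a compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball (Milnor, 1965, §9, Proposition A). This gives F3 for the polynomial and hence, by the flow, for all $g\in\mathcal G_t$. $\square$

For $g\in\mathcal G_t$ and $9t\le s<12t$, our feasible set is
$$
M=\{x\in\mathbb R^{12t}\mid g(x)\ge0,\ \|x\|_0\le s\}. \tag{5}
$$
It satisfies Assumption 1. Its feasible supports are the sets $S$ with $|S|\le s$ and $|S_j|\ge9$ for all $j$. We compare it with a set defined by a convex constraint.

**Example 1 (Ellipsoid).** Choose $A\in\mathbb R^{9\times12}$ and $b\in\mathbb R^9$ such that any nine columns of $(A,b)$ are linearly independent. Let $\delta>0$ be the least distance from $b$ to the span of eight columns of $A$. For $\theta>0$ put
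$$
u'(x)=\sum_{j=1}^t\|Ax^j-b\|^2+\theta\|x\|^2,\qquad
M'=\{x\mid u'(x)\le\delta^2/2,\ \|x\|_0\le s\}.
$$
For small $\theta$, the minimum of $u'$ on $\mathbb R^S$ is less than $\delta^2/2$ if all $|S_j|\ge9$. Otherwise it is at least $\delta^2$. This minimum is the only critical value on $\mathbb R^S$, so $M'$ satisfies Assumption 1.

The set $M'$ has the same feasible supports as (5), and its nonempty sections are solid ellipsoids. The sections cover $M$ and $M'$ with the same nerve, and all their nonempty intersections are contractible. By the nerve theorem, applied with the polynomial of Lemma 4, the two sets are homotopy-equivalent.

By Lemma 1(b), some function $f(x)=\|x\|^2+c^Tx$ is nondegenerate on $M'$. It has exactly one KKT point on each nonempty section. By Lemma 2 it has exactly one M-stationary point per feasible support, and all quadratic indices vanish. In particular, $r=N$ and $r_1=0$. $\square$

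## 5 Unavoidable M-stationary points

We call $(\|x^1\|_0,\dots,\|x^t\|_0)$ the *type* of $x$, and we set
$$
\beta_9=220,\qquad \beta_{10}=67+y,\qquad \beta_{11}=12,\qquad \beta_{12}=1 .
$$

**Theorem 2 (Morse relation by type).** Let $M$ be given by (5), and let $f$ be nondegenerate. For all $k_1,\dots,k_t\in\{9,\dots,12\}$ with $\sum_jk_j\le s$, the M-stationary points satisfy
$$
\sum_{\bar x\ \text{of type}\ (k_1,\dots,k_t)}y^{QI(\bar x)}\ \succeq\ \prod_{j=1}^t\beta_{k_j}.
$$

Summing (3) over supports would only give this relation with $66$ in place of $67+y$. The improvement comes from the following complexes.

**Lemma 5 (Block complexes).** For $k=9,\dots,12$ there is a cone complex $D_k$ in $\mathbb R^{12}$ with these properties.

(a) Its cones have dimension at most $k$ and meet $K$ in contractible sets.

(b) $\mathcal P(D_k)\succeq\beta_k$.

(c) Let $\operatorname{sign}\xi\in\Sigma$, and let $\gamma_i\xi_i=0$ for all $i$. Then
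$$
\mathcal P\big(D_k(\xi,\gamma)\big)=
\begin{cases}
1&\text{if }\|\xi\|_0=k,\\
0&\text{if }\|\xi\|_0>k,\\
0&\text{if }\|\xi\|_0<k\text{ and }\gamma_i\neq0\text{ for all }i\in I_0(\xi).
\end{cases}
$$

**Proof.** For $k\ne10$, take one basis element of degree zero with cone $\mathbb R^S$ for each $S$ of size $k$. Then (a) holds by C2 and C3, and $\mathcal P(D_k)=\binom{12}{k}=\beta_k$. The cone $\mathbb R^S$ detects $(\xi,\gamma)$ if and only if $\operatorname{supp}\xi\subset S$ and $\gamma$ vanishes on $S$. This gives (c).

Let $k=10$. The basis in degree zero consists of the symbols $\langle w\rangle$ with cone $O(w)$, where $w\in\Sigma_{10}$. The basis in degree one consists of the symbols $\langle v,i\rangle$ with cone $O(v)$, where $v\in\Sigma_9$ and $i\in I_0(v)$.

For each inner $w$ choose *nonzero* real numbers $a(v,w)$, $v\sim w$, with
$$
\sum_{v:\,v\sim w}a(v,w)=0. \tag{6}
$$
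This is possible because the sum has at least two terms. For a leaf $w$ put $a(v,w)=0$. With $i(v)$ from Lemma 3, define
$$
\partial\langle v,i\rangle=
\begin{cases}
\langle v+e_i\rangle-\langle v-e_i\rangle&\text{if }i\ne i(v),\\[1mm]
\displaystyle\sum_{w:\,v\sim w}a(v,w)\,\langle w\rangle&\text{if }i=i(v).
\end{cases}
$$
The last sum runs over all six neighbors of $v$, so it may involve three different supports. Since $v\sim w$ implies $O(v)\subset O(w)$, we have defined a cone complex.

The set $K\cap O(v)$ is the point $v$. The set $K\cap O(w)$ is the union of the half-edges at $w$ in its tree. This proves (a).

By (6), the chain $\sum_{v}\langle v,i(v)\rangle$ is a cycle, so $\dim H_1(D_{10})\ge1$. By (4), the Euler characteristic is $726-3\cdot220=66$. Hence
$$
\mathcal P(D_{10})=66+(1+y)\dim H_1(D_{10})\succeq67+y,
$$
which proves (b).

We turn to (c). If $\|\xi\|_0>10$, no cone contains $\xi$. If $\|\xi\|_0=10$, the local complex has the single basis element $\langle\operatorname{sign}\xi\rangle$. In the remaining case, $v=\operatorname{sign}\xi$ belongs to $\Sigma_9$. The local complex then has the basis
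$$
\langle v,i\rangle,\quad\langle w_i\rangle,\qquad\text{where } w_i=v+\operatorname{sign}(\gamma_i)\,e_i,\quad i\in I_0(v).
$$
For $i\ne i(v)$, its differential maps $\langle v,i\rangle$ to $\pm\langle w_i\rangle$. The image of $\langle v,i(v)\rangle$ contains $\langle w_{i(v)}\rangle$ with coefficient $a(v,w_{i(v)})$. By Lemma 3, this coefficient is nonzero for either sign of $\gamma_{i(v)}$. So the differential is triangular and invertible, and the homology vanishes. $\square$

**Proof of Theorem 2.** Let $E=D_{k_1}\otimes\dots\otimes D_{k_t}$, and assign to each tensor product of basis elements the product of their cones. This is a cone complex whose cones have dimension at most $\sum_jk_j\le s$. They meet $M$ in contractible sets, by Lemma 5(a) and F2. The Künneth formula gives $\mathcal P(E)\succeq\prod_j\beta_{k_j}$.

Let $\bar x$ be M-stationary. By F2, the cone $O(\operatorname{sign}\bar x)$ meets $Z$. So for each $j$, the cone $O(\operatorname{sign}\bar x^j)$ meets some cube $[\sigma]$ with $\sigma\in\Sigma$. Then $[\operatorname{sign}\bar x^j]$ is a face of $[\sigma]$, and hence $\operatorname{sign}\bar x^j\in\Sigma$.

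Detection is decided block by block. Therefore
$$
\mathcal P\big(E(\bar x,\bar\gamma)\big)=\prod_{j=1}^t\mathcal P\big(D_{k_j}(\bar x^j,\bar\gamma^j)\big).
$$
By Lemma 5(c), this product equals one if $\bar x$ has type $(k_1,\dots,k_t)$. It vanishes if $\|\bar x^j\|_0>k_j$ for some $j$. In all other cases we have $\|\bar x^j\|_0\le k_j$ for every $j$, with strict inequality in at least one block. Then $\|\bar x\|_0<s$, so ND3 applies, and the factor of that block vanishes. Theorem 1 now yields the assertion. $\square$

Our main result follows by counting.

**Theorem 3 (Exponential gap).** Let $n=12t$, $s=10t$ and $g\in\mathcal G_t$, and let $M$ be given by (5). Every nondegenerate objective function on $M$ has the following properties.

(a) $r\ge c\,(186/185)^t\,N$, where $c>0$ is an absolute constant. In particular, $r\ge1.0005^sN$ for all sufficiently large $t$.

(b) $r_1\ge r-N$.

(c) For each $m=0,\dots,t$, there are at least $\binom tm67^{\,t-m}$ M-stationary points with $\|\bar x\|_0=s$ and $QI(\bar x)=m$.

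**Proof.** (a) Put
$$
\pi(z)=220z^{-1}+66+12z+z^2 .
$$
Then $N$ is the constant term of $\pi(z)^t$. We sum Theorem 2 over all types with $\sum_jk_j=s$ and set $y=0$. By Lemma 1(c), this shows that $r$ is at least the constant term of $(\pi(z)+1)^t$.

Let $\rho=\min_{z>0}\pi(z)$. By the estimate for coefficients of large powers (Flajolet and Sedgewick, 2009, Theorem VIII.8), the two constant terms are asymptotic to positive multiples of $\rho^t/\sqrt t$ and $(\rho+1)^t/\sqrt t$, respectively. Since $\rho\le\pi(4)=185$, the first claim follows. The second holds because $186/185>1.0005^{10}$.

(b) By (3), on each feasible support of size $s$, the number of M-stationary points of quadratic index zero exceeds the number of those of quadratic index one by at most one. We sum over these $N$ supports.

(c) This is Theorem 2 for the type $(10,\dots,10)$. $\square$

**Remark 1 (Limits of topological bounds).** Consider any lower bound for $r$ which is valid for all nondegenerate objective functions under Assumption 1. Suppose that it depends only on $n$, $s$, the homotopy type of the feasible set, the feasible supports and the diffeomorphism types of the sections. It takes the same value on $M$ and on the set $M'$ of Example 1, so this value is at most $N$. For the same reason, no such bound can force $r_1>0$ on $M$. In contrast, both $r/N$ and $r_1/N$ grow exponentially in $s$ by Theorem 3. No sharpening of (1) in terms of these data can therefore account for the minimizers and saddle points that $M$ forces. $\square$

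## 6 Avoidable minimizers

It remains to show that feasible sets with connected sections cannot force more than exponential growth. Here we allow arbitrary equality and inequality constraints.

**Theorem 4 (Upper bound).** Let Assumption 1 hold, and let all nonempty sections of $M$ be connected. Then there is a nondegenerate objective function with at most $2^s$ local minimizers on each feasible support of size $s$. In particular, $r\le2^sN$.

**Proof.** The set
$$
W=\{x\in M\mid \|x\|_0=s,\ Q_0(x)=\emptyset\}
$$
is open in $M$, and it is a manifold of dimension $d=s-|P|$. The M-stationary points in $W$ are the critical points of $f|_W$. We first count the components of $W$. Then we construct a nondegenerate objective function whose local minimizers all lie in $W$, at most one in each component.

*Step 1: the components of $W$.* We claim that $M\cap O$ is connected or empty whenever $\dim O\le s$. We use induction on the number of half-lines among the factors of $O$. If there are none, the claim is our hypothesis.

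Otherwise, let $O'$ arise from $O$ by reversing one half-line. The union and the intersection of the closed sets $M\cap O$ and $M\cap O'$ correspond to cones with fewer half-lines. Both are thus connected or empty, which implies the same for $M\cap O$.

Now let $O$ be an orthant of $\mathbb R^S$ with $|S|=s$. By CC-LICQ, $M\cap O$ is a manifold with corners whose interior is $W\cap O$. Hence $W\cap O$ is connected or empty. So $W$ has at most $2^s$ components with support $S$.

*Step 2: making the inequalities inactive.* By compactness, there is $\delta>0$ such that the vectors in Assumption 1 remain independent when $Q_0(x)$ is replaced by $\{q\mid g_q(x)\le\delta\}$. Put
$$
f_0=\sum_{q\in Q}\max\{\delta-g_q,0\}^3 .
$$
An active inequality at an M-stationary point of $f_0$ would have the multiplier $-3\delta^2<0$. So there is none. By Lemma 1(a) and (b), some small linear perturbation $f_1$ of $f_0$ has the same property and is nondegenerate. All local minimizers of $f_1$ lie in $W$. If $d=0$, we are done.

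*Step 3: merging minimizers.* Let $d\ge1$, and let $W'$ be a component of $W$. Finitely many points of a connected manifold lie in a common chart. Hence there is a diffeomorphism $\phi$ from $\mathbb R^d$ onto an open subset of $W'$ such that all critical points of $f_1|_{W'}$ lie in the image of the open unit ball. Put $\psi=f_1\circ\phi$ and
$$
\omega=\min_{1\le\|\eta\|\le2}\|\nabla\psi(\eta)\|>0,\qquad
\Lambda=\max_{\|\eta\|\le2}\|D^2\psi(\eta)\| .
$$
Let $\chi(\varrho)=\exp(-1/(4-\varrho^2))$ for $0\le\varrho<2$, and let $\chi(\varrho)=0$ for $\varrho\ge2$. Then $\chi''(0)<0$, $\chi'<0$ on $(0,2)$, and $\chi''/|\chi'|\to\infty$ as $\varrho\uparrow2$. We can therefore choose $0<\varrho_0<1<\varrho_1<2$ such that $-\chi(\|\eta\|)$ has a positive definite Hessian for $\|\eta\|\le\varrho_0$, and $\chi''/|\chi'|>\Lambda/\omega$ on $[\varrho_1,2)$.

For large $\kappa$, the function
$$
\psi_\kappa(\eta)=\psi(\eta)-\kappa\,\chi(\|\eta\|)
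$$
has a positive definite Hessian for $\|\eta\|\le\varrho_0$, and it has no critical point with $\varrho_0\le\|\eta\|\le\varrho_1$. It has none with $\|\eta\|\ge2$ either. At a critical point with $\varrho_1<\|\eta\|<2$ we have $\kappa|\chi'|=\|\nabla\psi\|\ge\omega$. The radial second derivative there is thus at most $\Lambda-\kappa\chi''<0$. Consequently, all critical points with a positive semidefinite Hessian lie in the small ball $\|\eta\|<\varrho_0$.

The modification has compact support in the submanifold $W'$. It therefore extends to a $C^2$-function on $\mathbb R^n$ which vanishes near $M\setminus W'$. We add these extensions to $f_1$, one for each component, and obtain a function $f_2$.

*Step 4: restoring nondegeneracy.* Choose $c_\nu\to0$ such that $f_2(x)+c_\nu^Tx$ is nondegenerate. Let $\bar x$ be the limit of local minimizers $x_\nu$ along a subsequence. By Lemma 1(a), it is M-stationary for $f_2$.

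Suppose that $\bar x\notin W$. Then $f_2=f_1$ near $\bar x$, so $\bar x$ is nondegenerate, and Step 2 gives $\|\bar x\|_0<s$. By ND3 and the convergence of the multipliers, $I_0(\bar x)\subset I_0(x_\nu)$ for large $\nu$. This contradicts $\|x_\nu\|_0=s$.

Hence $\bar x\in W$, and the Hessian of $f_2|_W$ at $\bar x$ is positive semidefinite. So $\bar x$ lies in one of the small open balls of Step 3. By compactness, for large $\nu$ all local minimizers lie in these balls. On each of them the perturbed function is still strictly convex in the chart. Thus each component of $W$ contains at most one local minimizer, and Step 1 completes the proof. $\square$
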